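\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}
\usepackage[margin=2.8cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Nul}{\mathcal{N}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\pge}{\succcurlyeq}
\newcommand{\ple}{\preccurlyeq}
\newcommand{\inte}{\operatorname{int}}

\begin{document}

\title{Conditional Numerical Representations\\ without a Reference Probability}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
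Drapeau and Jamneshan proved conditional versions of the utility theorems of Debreu and Rader, and of Debreu's Gap Lemma, for information given by a complete Boolean algebra.
We prove a representation theorem in which a separation property replaces the completeness of the information.
It contains their topological theorem and the Borel theorem of Jackson and Mauldin, and extends the latter to upper semi-continuous preferences.
We then obtain necessary and sufficient conditions for jointly measurable state-dependent preferences on a Polish space $Y$, over any $\sigma$-algebra with any $\sigma$-ideal of negligible events.
Rader's theorem holds if and only if $Y$ is countable or every bi-Suslin set of states is measurable up to a negligible event.
Debreu's theorem on continuous utilities holds if and only if $Y$ is connected, or $Y$ is $\sigma$-compact, or the same measurability condition is met.
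The Gap Lemma holds if and only if every Suslin set of states is measurable up to a negligible event.
Thus, for the Borel sets of $[0,1]$ with no exceptional states, both representation theorems are true and the Gap Lemma is false.

\medskip
\noindent\textbf{Keywords:} Conditional Preferences, Utility Theory, Gap Lemma, Suslin Sets.

\noindent\textbf{MSC:} 91B16, 03E15, 28B20. \textbf{JEL:} C60, D81.
\end{abstract}

\section{Introduction}

A theory of contingent decisions usually begins by fixing a probability and ignoring its null sets.
This is a substantial assumption about the decision maker.
She may entertain a family of priors that no single probability dominates, as in \citet{BN}, or she may want a utility that is correct in every state of the world.
In both cases the utility should depend only on events that she can observe.

The following situation shows what can go wrong.
An agent ranks options $a_1\succ a_2\succ\cdots$, all of them above a fallback $o$.
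Should the utilities of the $a_n$ decrease to the utility of $o$?
They must not if some further option lies strictly between $o$ and all the $a_n$.
For an upper semi-continuous utility, they must if options indifferent to the $a_n$ converge to $o$.
Each circumstance asserts the existence of options in a possibly uncountable set, and need not be an observable event even when every single comparison is observable.
Yet a measurable utility yields an event that tells the two circumstances apart.

Two lines of work deal with this difficulty.
\citet{DJ} introduced conditional preference orders in the conditional set theory of \citet{DJKK}.
They showed that an upper semi-continuous, or continuous, conditional preference on a conditionally second countable space has a conditional utility with the same regularity.
This extends the theorems of \citet{Debreu54,Debreu64} and \citet{Rader}, and is derived from a conditional Gap Lemma.
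Their information is a complete Boolean algebra, so that every existential statement determines a condition.
\citet{AZ} later identified conditional set theory with Boolean-valued set theory, so that all classical theorems transfer to complete algebras.

The second line studies preferences indexed by a measurable parameter, see \citet{Aumann}, \citet{Wesley}, \citet{Wieczorek} and \citet{Levin}.
For Borel families of continuous preferences on subsets of a Polish space, \citet{Mauldin} and \citet{Burgess} obtained utilities that are measurable for an enlargement of the Borel $\sigma$-algebra.
Mauldin obtained Borel utilities when the choice sets are $\sigma$-compact.
The strongest result known to us is due to \citet{JM}, who used separation of analytic sets to construct a Borel utility for every Borel family of continuous preferences with a Polish parameter space.

Our first result, Theorem \ref{thm:main}, contains the topological theorem of \citep{DJ} and the theorem of \citep{JM}.
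It also gives the semi-continuous counterpart of the latter, and it applies over every measurable space.
We then determine exactly what is required of the information.
Let $\A$ be a $\sigma$-algebra of events with a $\sigma$-ideal of negligible ones, and call a set of states bi-Suslin if both it and its complement are Suslin.
Consider the two properties
\begin{itemize}
\item[(B)] every bi-Suslin set coincides with an event outside a negligible event;
\item[(S)] every Suslin set coincides with an event outside a negligible event.
\end{itemize}
For jointly measurable preferences on a Polish space $Y$ and jointly measurable utilities, we prove the following.
\begin{itemize}
\item \emph{Rader's theorem} holds if and only if (B) holds or $Y$ is countable.
\item \emph{Debreu's theorem} on continuous utilities holds if and only if (B) holds, or $Y$ is connected, or $Y$ is $\sigma$-compact.
\item \emph{The Gap Lemma}, for measurable families of subsets of $\R$, holds if and only if (S) holds.
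\end{itemize}
A reference probability gives (S), and hence all three statements.
Every sub-$\sigma$-algebra of the Borel sets of a Polish space gives (B), whatever the negligible events, but need not give (S).
The representation theorems therefore hold strictly beyond the range of the Gap Lemma, and our proof has to avoid that lemma.

To our knowledge, the semi-continuous Borel theorem and the three characterizations are new.
The use of separation to construct utilities comes from \citep{JM}, and the passage from open lower sets to continuous increasing functions is the method of \citet{Nachbin}.
The connected and $\sigma$-compact cases are close to the earlier measurable utility theorems cited above.
Our necessity statements concern state-dependent preferences on Polish spaces.
For preferences without any continuity we give only a sufficient condition.

Section \ref{sec:sets} introduces separation structures on conditional sets and discusses (B) and (S).
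Section \ref{sec:pref} fixes the terminology for preferences.
The main results are stated in Section \ref{sec:rep}.
Section \ref{sec:further} treats the cases that need no assumption on the information, as well as weak$^\ast$ topologies.
The Gap Lemma is the subject of Section \ref{sec:gap}.
The two longer proofs are in Appendix \ref{app}.

\section{Conditional Sets}\label{sec:sets}

Let $X$ be a conditional set over a complete Boolean algebra $\BB$, see \citep{DJKK}.
Here $\BB$ only records truth values.
The information of the agent will be a $\sigma$-subalgebra of $\BB$ which need not be complete.

Write $X^0$ for the conditional singleton, $X^1=X$ and $X^2=X\times X$.
The conditional subsets of $X^k$ form a complete Boolean algebra $\mathcal P(X^k)$, and $\mathcal P(X^0)=\BB$.
We use the ordinary symbols $\cup,\cap,\setminus,\subseteq$ for the conditional operations.
The restriction $V|E$ of $V\in\mathcal P(X)$ to $E\in\BB$ is the intersection of $V$ with the preimage of $E$ under $X\to X^0$.

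By \citep{AZ}, $X$ can be regarded as a non-empty set in the Boolean-valued universe over $\BB$.
Its conditional subsets, topologies and real functions are then the usual objects of that universe.
Assertions about points, orders and open sets of $X$ are read there, where classical reasoning is valid, and $[\varphi]\in\BB$ denotes the truth value of $\varphi$.
The families $\Sigma_k$ below, and the sequences selected from them, are ordinary families and sequences.

\begin{example}\label{ex:product}
Let $\BB$ be the power set of a set $\Omega$ and $X=\prod_{\omega}M_\omega$ with non-empty sets $M_\omega$.
The conditional subsets of $X^k$ correspond to the subsets of
\[
M^{(k)}=\{(\omega,y_1,\dots,y_k): y_1,\dots,y_k\in M_\omega\},\qquad M^{(0)}=\Omega .
\]
All operations are performed state by state, and $[\varphi]$ is the set of states in which $\varphi$ is true.
Only this case is needed for our three characterizations.
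\end{example}

\begin{definition}\label{def:sep}
Let $\Sigma_k\subseteq\mathcal P(X^k)$ for $k=0,1,2$.
Let $\Pi_k$ consist of the complements of the members of $\Sigma_k$, and put $\Delta_k=\Sigma_k\cap\Pi_k$.
We call $(\Sigma_k)$ a \emph{separation structure} if
\begin{itemize}
\item[(a)] $\Sigma_k$ contains $\emptyset$ and $X^k$ and is closed under countable unions and countable intersections;
\item[(b)] images and preimages under $X\to X^0$, the two projections $X^2\to X$ and the flip $X^2\to X^2$ take $\Sigma$-sets to $\Sigma$-sets;
\item[(c)] if $X^k=\bigcup_nC_n$ with $C_n\in\Pi_k$, there is a partition $(D_n)$ of $X^k$ with $D_n\in\Delta_k$ and $D_n\subseteq C_n$.
\end{itemize}
\end{definition}

Members of a partition may be empty.
Each $\Delta_k$ is closed under complements and countable unions, and $\Delta_0$ is the information of the agent.
By (b), existential quantification over $X$ preserves $\Sigma$, and universal quantification preserves $\Pi$.

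\begin{example}\label{ex:full}
The choice $\Sigma_k=\mathcal P(X^k)$ is a separation structure with $\Delta_0=\BB$.
This is the setting of \citep{DJ}.
\end{example}

For the second example, let $(\Omega,\A)$ be any measurable space and $Z$ a Polish space with Borel $\sigma$-algebra $\B(Z)$.
A subset of $\Omega\times Z$ is \emph{Suslin} if it equals
\begin{equation}\label{eq:pull}
\{(\omega,z):(\chi(\omega),z)\in A\}
\end{equation}
for a measurable $\chi:\Omega\to2^\N$ and an analytic $A\subseteq2^\N\times Z$.
Taking a point for $Z$ defines the Suslin subsets of $\Omega$.
Countably many maps $\chi$ can be merged into one.
Hence Suslin sets are closed under countable unions and intersections, and every set in $\A\otimes\B(Z)$ has the form \eqref{eq:pull} with $A$ Borel.
The subsets of $\Omega$ that are Suslin together with their complement form a $\sigma$-algebra $\A^\Delta\supseteq\A$, the \emph{bi-Suslin} sets.
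A \emph{menu} in a Polish space $Y$ is a Suslin set $M\subseteq\Omega\times Y$ with non-empty sections $M_\omega$.

\begin{lemma}\label{lem:suslin}
For every menu $M$, the Suslin subsets of $M^{(k)}$, $k=0,1,2$, form a separation structure on $\prod_\omega M_\omega$, with $\Delta_0=\A^\Delta$.
\end{lemma}

\begin{proof}
Properties (a) and (b) follow from the closure properties of analytic sets.
In (c), there is a single $\chi$ such that each $C_n$ is the trace on $M^{(k)}$ of the preimage of a coanalytic set $C_n'\subseteq2^\N\times Y^k$.
By the generalized reduction theorem \citep[35.1]{Kechris}, there are pairwise disjoint coanalytic sets $D_n'\subseteq C_n'$ with the same union as the $C_n'$.
The traces $D_n$ of their preimages partition $M^{(k)}$ and belong to $\Pi_k$.
The complement of $D_n$ is the union of the other members, so $D_n\in\Delta_k$.
\end{proof}

An \emph{information structure} is a triple $(\Omega,\A,\Nul)$, where $\Nul$ is a $\sigma$-ideal of $\A$, possibly $\{\emptyset\}$.
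A statement holds \emph{quasi-surely} if it holds outside a member of $\Nul$.
Properties (B) and (S) say that every bi-Suslin, respectively Suslin, subset of $\Omega$ coincides quasi-surely with an event.
Clearly (S) implies (B).

\begin{example}
If $\Nul$ consists of the null events of a probability, then (S) holds, since analytic sets are universally measurable.
For the Borel sets of $[0,1]$ and $\Nul=\{\emptyset\}$, property (S) fails, since there are analytic sets that are not Borel.
\end{example}

\begin{example}\label{ex:B}
Suppose that $\chi(\Omega)$ is analytic for every measurable $\chi:\Omega\to2^\N$.
Then $\A^\Delta=\A$, so (B) holds for every $\Nul$.
Indeed, let $P=\chi^{-1}(A)$ and $\Omega\setminus P=\chi^{-1}(A')$ with $A,A'$ analytic.
By Lusin's theorem \citep[14.7]{Kechris}, a Borel set separates the disjoint analytic sets $A\cap\chi(\Omega)$ and $A'\cap\chi(\Omega)$, and its preimage is $P$.

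This covers every sub-$\sigma$-algebra of the Borel sets of an analytic subset of a Polish space.
It also covers the Baire $\sigma$-algebra of a compact Hausdorff space, on which $\chi$ is a Borel function of a continuous map into $[0,1]^\N$.
By the Loomis--Sikorski theorem, a $\sigma$-complete Boolean algebra is the quotient of the Baire sets of its Stone space by the meager ones.
So every $\sigma$-complete Boolean algebra is of the form $\A/\Nul$ for an information structure with (B).
\end{example}

\begin{example}
There are disjoint coanalytic sets $C_1,C_2\subseteq2^\N$ that no Borel set separates \citep[Section 35.A]{Kechris}.
Give $\Omega=C_1\cup C_2$ its Borel $\sigma$-algebra and let $\Nul=\{\emptyset\}$.
Then $C_1$ is bi-Suslin and is not an event, so (B) fails.
In view of Example \ref{ex:B}, property (B) depends on the triple and not only on $\A/\Nul$.
\end{example}

\section{Conditional Preference Orders}\label{sec:pref}

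A conditional preference order in the sense of \citep{DJ} is a reflexive, transitive and locally complete conditional relation $\pge$.
By the partition lemma in \citep[Section 3]{DJ}, this means that $\pge$ is a total preorder in the Boolean-valued universe.
We write $\{\prec x\}$ for $\{y:y\prec x\}$, and similarly for the other contour sets.
The preference is \emph{upper semi-continuous} if all sets $\{\prec x\}$ are open, and \emph{continuous} if all sets $\{\succ x\}$ are open as well.

A set is \emph{lower} if it contains $\{\ple x\}$ whenever it contains $x$; \emph{upper} sets are defined dually.
A \emph{cut} $(L,R)$ is a partition into a non-empty lower set and a non-empty upper set.
It is a \emph{jump} if $L$ has a greatest and $R$ a least element, and such elements are its \emph{ends}.
A real function $f$ is \emph{increasing} if $y\ple x$ implies $f(y)\le f(x)$.
It is a \emph{utility} if, in addition, $y\prec x$ implies $f(y)<f(x)$.

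\begin{definition}
A \emph{state-dependent preference} on a menu $M\subseteq\Omega\times Y$ is a family of total preorders $\pge_\omega$ on $M_\omega$ such that
\[
\{(\omega,x,y):x\pge_\omega y\}\quad\text{and}\quad\{(\omega,x,y):x\succ_\omega y\}
\]
are Suslin.
It is \emph{measurable} if the first set belongs to $\A\otimes\B(Y^2)$.
It is upper semi-continuous, or continuous, if every $\pge_\omega$ is so in the relative topology of $M_\omega$.
If $M=\Omega\times Y$, we speak of a preference \emph{on $Y$}.
\end{definition}

If the first set is measurable, then so are $M$ and the second set.

\begin{example}
An \emph{act} is a measurable $x:\Omega\to Y$ with $x(\omega)\in M_\omega$ for all $\omega$.
Given a measurable preference, write $x|A\pge y|A$ if $x(\omega)\pge_\omega y(\omega)$ quasi-surely on $A\in\A$.
The states in which $x$ is better than, worse than, or indifferent to $y$ form a partition of $\Omega$ into three events.
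The relation thus has the consistency, stability and local completeness properties of \citep{DJ}, although $\A/\Nul$ need not be complete.
\end{example}

\section{Conditional Numerical Representations}\label{sec:rep}

A conditionally countable base is determined, through concatenation, by its members $O_n$ with ordinary indices $n\in\N$.
The conditionally open sets are then the sets $\bigcup_nO_n|E_n$ with $E_n\in\BB$.
We call such a set \emph{observably open} if all $E_n$ can be chosen in $\Delta_0$.

\begin{theorem}\label{thm:main}
Let $X$ be a conditional set with a separation structure and a conditional topology that has a base $(O_n)_{n\in\N}$ in $\Delta_1$.
Let $\pge$ be a conditional preference order whose graph belongs to $\Delta_2$.
\begin{itemize}
\item[(i)] If $\pge$ is upper semi-continuous, it has a conditional utility $U:X\to[0,1]$ such that $\{U<r\}$ is observably open for every rational $r$.
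\item[(ii)] If $\pge$ is continuous, it has a conditional utility $U:X\to[0,1]$ such that $\{U<r\}$ and $\{U>r\}$ are observably open for every rational $r$.
\end{itemize}
In particular, $U$ is conditionally upper semi-continuous in (i) and conditionally continuous in (ii).
\end{theorem}

The proof is in Appendix \ref{app:main}.
In Example \ref{ex:full} the assumptions involving $\Delta_1$ and $\Delta_2$ are void, and we recover the Debreu--Rader theorem of \citep[Section 4]{DJ}.
We now turn to the Suslin structure.

\begin{definition}
A \emph{representation} of a state-dependent preference over $(\Omega,\A,\Nul)$ is an $\A\otimes\B(Y)$-measurable $u:\Omega\times Y\to\R$ such that, quasi-surely, the restriction of $u(\omega,\cdot)$ to $M_\omega$ is a utility for $\pge_\omega$.
It is upper semi-continuous, or continuous, if this restriction is quasi-surely so.
\end{definition}

A representation assigns to each act $x$ the $\A$-measurable conditional utility $\omega\mapsto u(\omega,x(\omega))$.

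\begin{corollary}\label{cor:main}
Let $(\Omega,\A)$ be a measurable space and $\pge$ an upper semi-continuous (continuous) state-dependent preference on a menu $M$ in a Polish space $Y$.
There is an $\A^\Delta\otimes\B(Y)$-measurable $u:\Omega\times Y\to[0,1]$ such that, for every $\omega$, the restriction of $u(\omega,\cdot)$ to $M_\omega$ is an upper semi-continuous (continuous) utility for $\pge_\omega$.
If $(\Omega,\A,\Nul)$ has property (B), then $\pge$ has an upper semi-continuous (continuous) representation.
\end{corollary}

\begin{proof}
Let $(V_n)$ be a base of $Y$ and $O_n=M\cap(\Omega\times V_n)$.
Lemma \ref{lem:suslin} and Theorem \ref{thm:main} give $U:M\to[0,1]$ with $\{U<r\}=M\cap\bigcup_n(E_{r,n}\times V_n)$ and $E_{r,n}\in\A^\Delta$.
Put
\[
u(\omega,y)=\inf\Big\{r\in\mathbb Q\cap(0,1]:(\omega,y)\in\bigcup_n(E_{r,n}\times V_n)\Big\},\qquad\inf\emptyset=1.
\]
This function is $\A^\Delta\otimes\B(Y)$-measurable and equals $U$ on $M$.
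Under (B), replace the countably many $E_{r,n}$ by events.
This changes $u(\omega,\cdot)$ only for $\omega$ in a member of $\Nul$.
\end{proof}

\begin{example}
Let $\Omega$ be an analytic subset of a Polish space with its Borel sets, so that $\A^\Delta=\A$.
For continuous Borel preferences the corollary is the theorem of \citet{JM}.
For upper semi-continuous ones it gives a jointly Borel function that is an upper semi-continuous utility in every state.

The same holds for every sub-$\sigma$-algebra.
For instance, take $\Omega=[0,1]\times C[0,1]$ with the predictable $\sigma$-algebra of the uncompleted canonical filtration.
A predictable upper semi-continuous preference on a Polish space then has a predictable upper semi-continuous utility, valid at all times and along all paths.
\end{example}

The next theorem shows that (B) is the right assumption, and lists all the Polish spaces on which it can be dropped.

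\begin{theorem}\label{thm:exact}
Let $(\Omega,\A,\Nul)$ be an information structure and $Y$ a non-empty Polish space.
\begin{itemize}
\item[(i)] Every measurable upper semi-continuous preference on $Y$ has an upper semi-continuous representation if and only if (B) holds or $Y$ is countable.
\item[(ii)] Every measurable continuous preference on $Y$ has a continuous representation if and only if (B) holds, or $Y$ is connected, or $Y$ is $\sigma$-compact.
\end{itemize}
\end{theorem}

The proof is in Appendix \ref{app:exact}.

\begin{remark}
Let $Y$ be uncountable in case (i), and neither connected nor $\sigma$-compact in case (ii).
The proof encodes any given $P\in\A^\Delta$ in a measurable preference, so that $P$ is recovered measurably from countably many functions $u(\cdot,y)$.
Hence $\A^\Delta$ is the smallest $\sigma$-algebra on $\Omega$ for which the first assertion of Corollary \ref{cor:main} is true on such a space.
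\end{remark}

\section{Further Conditional Representations}\label{sec:further}

No assumption on the information is needed when a sequence of acts exhausts the order.
The following is a measurable form of the classical construction of utilities from order dense sequences, compare \citet{Jaffray}.
We suppress $\omega$ in statements about a fixed state.

\begin{proposition}\label{prop:acts}
Let $\pge$ be a measurable preference on a menu $M$ over any measurable space.
Let $(z_n)_{n\ge1}$ be acts such that in every state
\begin{equation}\label{eq:D1}
z_i\prec y\prec z_j\text{ for some }y\in M_\omega\quad\text{implies}\quad z_i\prec z_k\prec z_j\text{ for some }k.
\end{equation}
Then there is a measurable $v:\Omega\times Y\to[0,1]$ which in every state is increasing on $M_\omega$, satisfies $v(z_i)<v(z_j)$ whenever $z_i\prec z_j$, and satisfies
\begin{equation}\label{eq:cut}
\sup_Lv=\inf_Rv\quad\text{for every cut $(L,R)$ that is not a jump.}
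\end{equation}
It is upper semi-continuous, or continuous, on $M_\omega$ whenever $\pge_\omega$ is.
It is a utility in every state in which
\begin{equation}\label{eq:D2}
y\prec x\quad\text{implies}\quad y\ple z_i\prec z_j\ple x\text{ for some }i,j.
\end{equation}
\end{proposition}

\begin{proof}
Fix $i,j$.
We define $f_{ij}$ on $M$, with value $0$ outside the event $\{z_i\prec z_j\}$.
Split this event into two.

On the first part there is a pair $(k,l)$ with $z_i\ple z_k\prec z_l\ple z_j$ and no $z_m$ strictly between $z_k$ and $z_l$.
Take the first such pair in a fixed enumeration, and let $f_{ij}$ be the indicator of $\{\pge z_l\}$.
By \eqref{eq:D1}, $z_k$ and $z_l$ are the ends of a jump, so $f_{ij}$ satisfies \eqref{eq:cut}.

On the second part there is no such pair.
Define $a_r$ for dyadic $r\in[0,1]$ as follows.
Put $a_0=z_i$ and $a_1=z_j$.
For neighbouring dyadics $r<s$ of one generation, let $a_{(r+s)/2}$ be the first $z_m$ strictly between $a_r$ and $a_s$.
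Put $f_{ij}(y)=\sup\{r:a_r\ple y\}$, with $\sup\emptyset=0$.
Then $f_{ij}$ is increasing and $f_{ij}(a_r)=r$.
Its range is dense in $[0,1]$, which gives \eqref{eq:cut}.

All choices depend on countably many events, so $f_{ij}$ is measurable.
Moreover $f_{ij}(z_i)=0$ and $f_{ij}(z_j)=1$ if $z_i\prec z_j$.
Let $v=\sum_{i,j}2^{-i-j}f_{ij}$ on $M$ and $v=0$ elsewhere.
Suprema and infima of increasing functions on a totally preordered set commute with finite sums, and the series converges uniformly.
So $v$ satisfies \eqref{eq:cut}.
The assertions on monotonicity and on \eqref{eq:D2} are immediate.

Finally, let $L=\{y\in M_\omega:v(y)<r\}$ be neither empty nor all of $M_\omega$, and let $R$ be its complement.
If $L$ has no greatest element, it is the union of the sets $\{\prec y\}$, $y\in L$.
If it has one, then $\sup_Lv<r\le\inf_Rv$, so $(L,R)$ is a jump and $L=\{\prec x\}$ for a least element $x$ of $R$.
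Thus $L$ is open if $\pge_\omega$ is upper semi-continuous.
The sets $\{v>r\}$ are treated dually.
\end{proof}

\begin{remark}\label{rem:dense}
Conditions \eqref{eq:D1} and \eqref{eq:D2} both hold if the $z_n$ meet every non-empty interval $\{\succ y\}\cap\{\prec x\}$ and every end of a jump is indifferent to some $z_n$.
For \eqref{eq:D2}, this is clear when some jump has both ends weakly between $y$ and $x$.
Otherwise choose $z_i$ strictly between $y$ and $x$, and then $z_j$ strictly between $z_i$ and $x$.
\end{remark}

\begin{proposition}\label{prop:free}
Let $\pge$ be a measurable preference on a Polish space $Y$ over any information structure.
If $Y$ is countable and $\pge$ is upper semi-continuous, there is an upper semi-continuous representation.
If $Y$ is connected or $\sigma$-compact and $\pge$ is continuous, there is a continuous representation.
\end{proposition}

\begin{proof}
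If $Y$ is countable, apply Proposition \ref{prop:acts} to all constant acts.
If $Y$ is connected, a continuous preference has no jumps, since a jump splits $Y$ into two closed sets.
By Remark \ref{rem:dense}, the constant acts with values in a countable dense set suffice.

Let $Y$ be $\sigma$-compact.
Choose non-empty compact sets $K_n$ such that every neighbourhood of any point $y$ contains some $K_n$ with $y\in K_n$.
Choose a countable $D\subseteq Y$ such that $D\cap K_n$ is dense in $K_n$ for all $n$.
Then $D$ is dense, so the constant acts in $D$ satisfy \eqref{eq:D1}.
Let $v$ be given by Proposition \ref{prop:acts}.
As $v$ is measurable in $\omega$ and continuous in $y$, the measurable maximum theorem \citep[18.19]{AB} gives acts $b_n$ and $c_n$ that maximize and minimize $v(\omega,\cdot)$ on $K_n$.

Fix a state and a jump with ends $y\prec x$.
Choose $n$ with $y\in K_n\subseteq\{\prec x\}=\{\ple y\}$.
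Suppose that neither $b_n$ nor any point of $D\cap K_n$ is indifferent to $y$.
The relatively open set $K_n\cap\{\succ b_n\}$ contains $y$, hence some $e\in D$, and $e\prec y$.
Likewise $K_n\cap\{\succ e\}$ contains some $e'\in D$.
Then $v(b_n)\le v(e)<v(e')$, which contradicts the choice of $b_n$.
Dually, $x$ is indifferent to some $c_m$ or to a point of $D$.
So Remark \ref{rem:dense} applies to the constants in $D$ together with all $b_n$ and $c_n$.
A second use of Proposition \ref{prop:acts} completes the proof.
\end{proof}

For convex preferences, Corollary \ref{cor:main} also reaches the weak$^\ast$ topologies considered in \citep[Section 6]{DJ}.
The definitions are unchanged, with the Borel $\sigma$-algebra of the weak$^\ast$ topology on $Y$.

\begin{proposition}
Assume (B), and let $Y$ be the dual of a separable Banach space.
A measurable preference on $Y$ whose sets $\{\pge_\omega x\}$ are convex and weak$^\ast$-closed has a representation that is quasi-surely quasiconcave and weak$^\ast$ upper semi-continuous.
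\end{proposition}

\begin{proof}
Let $Y'$ be the topological sum of the closed balls of radius $n\ge1$, each with its compact metrizable weak$^\ast$ topology.
Pull the preference back to the Polish space $Y'$, and take an upper semi-continuous representation $u'$.
Let $u(\omega,y)$ be the value of $u'(\omega,\cdot)$ at the copy of $y$ in the first ball that contains it.
Then $u$ is measurable.
All copies of $y$ are indifferent.
So, quasi-surely, $u(\omega,\cdot)$ is a utility and each set $\{u(\omega,\cdot)\ge r\}$ meets each of the balls in a weak$^\ast$-closed set.
Being upper, this set is the union of a chain of convex sets, hence convex.
It is weak$^\ast$-closed by the Krein--\v{S}mulian theorem.
\end{proof}

\section{Conditional Gap Lemma}\label{sec:gap}

A \emph{gap} of $T\subseteq\R$ is a bounded connected component of $\R\setminus T$ with more than one point.
Debreu's lemma \citep{Debreu64} provides a strictly increasing function on $T$ whose image has only open gaps.

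\begin{theorem}\label{thm:gap}
An information structure $(\Omega,\A,\Nul)$ has property (S) if and only if the following holds.
For every $M\in\A\otimes\B(\R)$ with non-empty sections there is an $\A\otimes\B(\R)$-measurable $g:\Omega\times\R\to\R$ such that, quasi-surely, $g(\omega,\cdot)$ is strictly increasing on $M_\omega$ and all gaps of $g(\omega,M_\omega)$ are open.
\end{theorem}

\begin{proof}
\textbf{The if-part:}
Let $P\subseteq\Omega$ be Suslin.
An analytic subset of $2^\N$ is the projection of a Borel subset of $2^\N\times(1,2)$.
Hence $P$ is the projection of a measurable $C\subseteq\Omega\times(1,2)$.
Put
\[
M_\omega=\{0\}\cup C_\omega\cup\{2+1/n:n\ge1\}.
\]
Let $g$ be as in the statement and $h(\omega)=\inf_ng(\omega,2+1/n)$, and consider a non-exceptional state.
If $\omega\in P$, then $g(\omega,0)<g(\omega,c)\le h(\omega)$ for $c\in C_\omega$.
If $\omega\notin P$, then $g(\omega,0)=h(\omega)$, since otherwise $(g(\omega,0),h(\omega)]$ would be a gap that is not open.
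So $P$ coincides quasi-surely with the event $\{g(\cdot,0)<h\}$.

\textbf{The only if-part:}
Write $M$ in the form \eqref{eq:pull} with a Borel set $A\subseteq2^\N\times\R$.
Let $I$ be $\R$ or an open interval with rational ends.
By the Jankov--von Neumann theorem \citep[18.1]{Kechris}, $A\cap(2^\N\times I)$ has a selection, defined on its projection, that is measurable for the $\sigma$-algebra generated by the analytic sets.
Compose these countably many selections with $\chi$.
By (S), after removing one member of $\Nul$, their domains are events and they are $\A$-measurable.
Extend each of them by the selection for $I=\R$.
We obtain acts $z_n$ whose values are dense in every $M_\omega$.

For each rational $q$, add the two functions
\[
\sup\{z_n:z_n<q\}\quad\text{and}\quad\inf\{z_n:z_n>q\},
\]
replacing each by $z_1$ on the event where its value is not in $M_\omega$.
If $y<x$ are the ends of a jump of $M_\omega$ and $y<q<x$, these functions take the values $y$ and $x$.
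So Remark \ref{rem:dense} applies to the usual order on $M$.
Proposition \ref{prop:acts} gives a measurable $g$ that is strictly increasing on every $M_\omega$ and satisfies \eqref{eq:cut}.
Put $g=0$ over the removed event.

A gap of $g(\omega,M_\omega)$ determines a cut with $\sup_Lg<\inf_Rg$.
By \eqref{eq:cut} this cut is a jump.
Both endpoints of the gap are therefore attained, and the gap is open.
\end{proof}

\begin{remark}
For the Borel sets of $[0,1]$ and $\Nul=\{\emptyset\}$, the Gap Lemma fails while Corollary \ref{cor:main} gives Borel utilities.
The example of the introduction explains the difference.
The Gap Lemma must identify exactly the states in which an option lies between $o$ and all the $a_n$.
A semi-continuous utility only has to separate these states from those in which the topology forces the gap to close.
\end{remark}

\appendix
\section{Technical Proofs}\label{app}

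\subsection{Proof of Theorem \ref{thm:main}}\label{app:main}

We work under the assumptions of the theorem.

\begin{lemma}\label{lem:shrink}
Let $p:X^k\to X^j$ be a projection, $0\le j<k\le2$.
Suppose that $P\subseteq\bigcup_n(W_n\cap p^{-1}(C_n))$ with $P\in\Sigma_k$, $W_n\in\Pi_k$ and $C_n\in\Pi_j$.
Then the inclusion remains true with suitable $D_n\in\Delta_j$, $D_n\subseteq C_n$, in place of the $C_n$.
\end{lemma}

\begin{proof}
Apply Definition \ref{def:sep}(c) to the cover of $X^k$ by $X^k\setminus P$ and the sets $W_n\cap p^{-1}(C_n)$.
This gives $R_n\in\Delta_k$ that cover $P$ and satisfy $R_n\subseteq W_n\cap p^{-1}(C_n)$.
Then $p(R_n)\in\Sigma_j$ and $p(R_n)\subseteq C_n$.
Applying (c) to the cover of $X^j$ by $X^j\setminus p(R_n)$ and $C_n$ gives $D_n\in\Delta_j$ with $p(R_n)\subseteq D_n\subseteq C_n$.
Hence $R_n\subseteq W_n\cap p^{-1}(D_n)$.
\end{proof}

Observably open sets belong to $\Delta_1$ and are closed under countable unions.
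The first part of the next lemma is an abstract form of the Kunugui--Novikov theorem on Borel sets with open sections \citep[28.7]{Kechris}.

\begin{lemma}\label{lem:open}
Let $Q\in\Pi_1$.
Then $\inte Q\in\Pi_1$.
If $P\in\Sigma_1$ and $P\subseteq\inte Q$, there is an observably open $G$ with $P\subseteq G\subseteq Q$.
If $Q$ is moreover an open lower set, $G$ can be chosen lower.
In particular, every open set in $\Delta_1$ is observably open.
\end{lemma}

\begin{proof}
We have $C_n=[O_n\subseteq Q]\in\Pi_0$ and $\inte Q=\bigcup_nO_n|C_n\in\Pi_1$.
Lemma \ref{lem:shrink} gives $E_n\in\Delta_0$ with $E_n\subseteq C_n$ and $P\subseteq G:=\bigcup_nO_n|E_n\subseteq Q$.
Taking $P=Q$ proves the last assertion.

Let $Q$ be open and lower, and put $P_0=P$.
Given $P_k\in\Sigma_1$ with $P_k\subseteq Q$, choose an observably open $G_k$ between $P_k$ and $Q$, and let
\[
P_{k+1}=\{y:y\ple x\text{ for some }x\in G_k\}.
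\]
Then $P_{k+1}\in\Sigma_1$ and $P_{k+1}\subseteq Q$.
The set $\bigcup_kG_k$ is observably open and lower, and lies between $P$ and $Q$.
\end{proof}

The following lemma does the work of the Gap Lemma.

\begin{lemma}\label{lem:sequence}
If $\pge$ is upper semi-continuous, there are open lower sets $G_n\in\Delta_1$ such that $y\prec x$ implies $y\in G_n$ and $x\notin G_n$ for some $n$.
\end{lemma}

\begin{proof}
\emph{Step 1:}
Let $J=\{(y,x):y\prec x\}\in\Delta_2$ and $C_n=\{x:y\prec x\text{ for all }y\in O_n\}\in\Pi_1$.
Upper semi-continuity gives $J\subseteq\bigcup_nO_n\times C_n$.
By Lemma \ref{lem:shrink} there are $K_n\in\Delta_1$ with $K_n\subseteq C_n$ and
\begin{equation}\label{eq:cover}
J\subseteq\bigcup_nO_n\times K_n.
\end{equation}
Put
\[
L_n=\{y:y\prec x\text{ for all }x\in K_n\},\qquad Q_n=\{y:w\in\inte L_n\text{ for all }w\ple y\}.
\]
Both are lower sets, and both belong to $\Pi_1$, the second by Lemma \ref{lem:open}.
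Furthermore $O_n\subseteq L_n$, $Q_n\subseteq L_n$ and $L_n\cap K_n=\emptyset$.
Every open lower subset of $L_n$ is contained in $Q_n$.

\emph{Step 2:}
The set $Q_n$ is open.
Let $y\in Q_n$.
If $y\prec z$ for some $z\in L_n$, then $\{\prec z\}$ is an open lower subset of $L_n$, hence a neighbourhood of $y$ inside $Q_n$.
Otherwise $L_n=\{\ple y\}\subseteq\inte L_n$.
Then $L_n$ is open and $Q_n=L_n$.

\emph{Step 3:}
We claim that $J\subseteq\bigcup_nQ_n\times K_n$.
Let $y\prec x$.
If there is $z$ with $y\prec z\prec x$, use \eqref{eq:cover} to find $n$ with $(z,x)\in O_n\times K_n$.
Then $z\in L_n$ and $y\in\{\prec z\}\subseteq Q_n$.
If there is no such $z$, take $n$ with $(y,x)\in O_n\times K_n$.
Then
\[
\{\ple y\}\subseteq L_n\subseteq\{\prec x\}=\{\ple y\}.
\]
So $L_n$ is open and $y\in L_n=Q_n$.

\emph{Step 4:}
By Lemma \ref{lem:shrink} there are $P_n\in\Delta_1$ with $P_n\subseteq Q_n$ and $J\subseteq\bigcup_nP_n\times K_n$.
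Lemma \ref{lem:open} gives open lower sets $G_n\in\Delta_1$ with $P_n\subseteq G_n\subseteq Q_n$.
As $G_n\cap K_n=\emptyset$, they have the required property.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(i)]
Index the sets of Lemma \ref{lem:sequence} by $n\ge1$, and let $U=\sum_n2^{-n}1_{X\setminus G_n}$.
Every summand is increasing, and for $y\prec x$ one of them is strictly larger at $x$.
So $U$ is a utility.
The set $\{U<r\}$ is the union of the sets $\bigcap_{n\in F}G_n$ over all finite $F$ with $\sum_{n\notin F}2^{-n}<r$.
It is open and belongs to $\Delta_1$, so it is observably open by Lemma \ref{lem:open}.
\end{proof}

From now on let $\pge$ be continuous.
Lemma \ref{lem:sequence}, applied also to the reversed order, gives open upper sets $H_m\in\Delta_1$ such that $y\prec x$ implies $x\in H_m$ and $y\notin H_m$ for some $m$.
Whenever $y\prec x$, we have
\begin{align}
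&y\in G_n,\quad x\in H_m,\quad G_n\cap H_m=\emptyset&&\text{for some }n,m,\label{eq:disj}\\
&x\notin G_n,\quad y\notin H_m,\quad G_n\cup H_m=X&&\text{for some }n,m.\label{eq:union}
\end{align}
If nothing lies strictly between $y$ and $x$, then some $G_n$ equals $\{\ple y\}$ and some $H_m$ equals $\{\pge x\}$, which gives both statements.
Otherwise let $y\prec z\prec x$.
For \eqref{eq:disj}, choose $G_n\ni y$ and $H_m\ni x$, both omitting $z$.
For \eqref{eq:union}, choose $G_n$ omitting $x$ and $H_m$ omitting $y$, both containing $z$.

\begin{lemma}\label{lem:urysohn}
Let $A,C\in\Delta_1$ be disjoint, with $A$ closed and lower and $C$ closed and upper.
\begin{itemize}
\item[(i)] There are disjoint open sets $G,H\in\Delta_1$ with $G\supseteq A$ lower and $H\supseteq C$ upper.
\item[(ii)] There is an increasing $f:X\to[0,1]$, equal to $0$ on $A$ and to $1$ on $C$, such that $\{f<a\}$ and $\{f>a\}$ are open and belong to $\Delta_1$ for all rational $a$.
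\end{itemize}
\end{lemma}

\begin{proof}
(i) Enumerate the pair $(A,C)$ and all pairs $(G_n,H_m)$ as $(G^i,H^i)_{i\in\N}$.
By Lemma \ref{lem:open}, the conditions
\[
B_i=\big[A\subseteq G^i\subseteq\inte G^i,\quad C\subseteq H^i\subseteq\inte H^i,\quad G^i\cap H^i=\emptyset\big]
\]
belong to $\Pi_0$.
We show that they cover $X^0$.
Consider $W=X\setminus(A\cup C)$.
If $W$ is empty, then $A$ and $C$ are open.
If $W$ is non-empty and all its elements are indifferent to one $z\in W$, then $A=\{\prec z\}$ and $C=\{\succ z\}$ are again open.
In both cases the pair $(A,C)$ works.
If $W$ contains points $y\prec x$, then $A\subseteq\{\prec y\}$ and $C\subseteq\{\succ x\}$, and a pair as in \eqref{eq:disj} works.

Take a partition $(E_i)$ of $X^0$ in $\Delta_0$ with $E_i\subseteq B_i$.
Then $G=\bigcup_iG^i|E_i$ and $H=\bigcup_iH^i|E_i$ are as required.

(ii) We follow the Urysohn--Nachbin construction.
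For dyadic $r\in[0,1]$ we choose open lower sets $V_r\in\Delta_1$ and closed lower sets $F_r\in\Delta_1$ with $V_r\subseteq F_r\subseteq V_s$ for $r<s$.
Start with $V_0=\emptyset$, $F_0=A$, $V_1=X\setminus C$ and $F_1=X$.
For neighbouring dyadics $r<s$ with midpoint $t$, apply (i) to $F_r$ and $X\setminus V_s$, and put $V_t=G$ and $F_t=X\setminus H$.
The function $f(x)=\inf\{r:x\in F_r\}$ is increasing, vanishes on $A$ and equals $1$ on $C$.
Finally,
\[
\{f<a\}=\bigcup_{r<a}V_r\quad(0<a\le1),\qquad\{f>a\}=\bigcup_{r>a}(X\setminus F_r)\quad(0\le a<1).
\]
The remaining level sets are $\emptyset$ or $X$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(ii)]
The conditions $[G_n\cup H_m=X]$ belong to $\Pi_0$.
By \eqref{eq:union} and Lemma \ref{lem:shrink}, applied to $X^2\to X^0$, there are $E_{nm}\in\Delta_0$ with $E_{nm}\subseteq[G_n\cup H_m=X]$ and
\[
\{(y,x):y\prec x\}\subseteq\bigcup_{n,m}A_{nm}\times C_{nm},
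\]
where $A_{nm}=(X\setminus H_m)|E_{nm}$ and $C_{nm}=(X\setminus G_n)|E_{nm}$.
Each pair $A_{nm},C_{nm}$ satisfies the assumptions of Lemma \ref{lem:urysohn}.
Enumerate the resulting functions as $(f_k)_{k\ge1}$ and put $U=\sum_k2^{-k}f_k$.

All $f_k$ are increasing, and for $y\prec x$ one of them is $0$ at $y$ and $1$ at $x$.
So $U$ is a utility.
Since the series converges uniformly, $\{U<r\}$ is a countable union of finite intersections of sets $\{f_k<a\}$ with $a$ rational, and dually for $\{U>r\}$.
These sets are therefore open and belong to $\Delta_1$.
By Lemma \ref{lem:open} they are observably open.
\end{proof}

\subsection{Proof of Theorem \ref{thm:exact}}\label{app:exact}

Sufficiency follows from Corollary \ref{cor:main} and Proposition \ref{prop:free}.
For necessity, fix $P\in\A^\Delta$ and a compatible metric $d$ on $Y$.
We show that $P$ coincides quasi-surely with an event if the representations exist and $Y$ is not one of the listed exceptions.

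The tree representation of analytic sets \citep[Section 25.A]{Kechris} provides trees $T(\omega),T'(\omega)\subseteq\N^{<\N}$, containing the empty sequence, with the following properties.
For every $t$, the sets $\{\omega:t\in T(\omega)\}$ and $\{\omega:t\in T'(\omega)\}$ are events.
The tree $T(\omega)$ has an infinite branch exactly when $\omega\in P$, and $T'(\omega)$ has one exactly when $\omega\notin P$.

The next lemma is an analogue of the classical fact that Borel sets are injective projections of closed sets.
It uses the usual comparison of the ranks of two trees.

\begin{lemma}\label{lem:witness}
For a Cantor space $K$ there is $F\in\A\otimes\B(K)$ such that $F_\omega$ is a singleton for $\omega\in P$ and is empty for $\omega\notin P$.
\end{lemma}

\begin{proof}
Identify $K$ with the power set of $\N^{<\N}\times\N^{<\N}$.
Let $(\omega,H)\in F$ if $(\emptyset,\emptyset)\in H$ and, for all $s,t$, the pair $(s,t)$ belongs to $H$ exactly when
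\begin{quote}
$s\in T'(\omega)$, $t\in T(\omega)$, and for every child $s'\in T'(\omega)$ of $s$ there is a child $t'$ of $t$ with $(s',t')\in H$.
\end{quote}
All quantifiers are countable, so $F$ is measurable.

Let $\omega\in P$.
Then $T'(\omega)$ is well-founded, so the equivalence has exactly one solution $H$, by recursion on $s$.
By induction on $s\in T'(\omega)$, this solution contains $(s,t)$ for every $t$ on an infinite branch of $T(\omega)$.
In particular it contains $(\emptyset,\emptyset)$.

Let $\omega\notin P$ and suppose that $H\in F_\omega$.
Starting at $(\emptyset,\emptyset)$ and following an infinite branch of $T'(\omega)$ in the first coordinate, we obtain an infinite branch of $T(\omega)$ in the second.
This is impossible.
\end{proof}

\begin{proof}[Necessity in Theorem \ref{thm:exact}(i)]
Let $Y$ be uncountable, so that it contains a Cantor set.
Inside it choose pairwise disjoint Cantor sets $K_0,K_1,\dots$ and, outside these, distinct points $o,a_\infty,a_1,a_2,\dots$ such that
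\[
a_n\to a_\infty\quad\text{and}\quad\sup_{y\in K_n}d(y,o)\to0.
\]
For $n\ge1$, let $F_n\subseteq\Omega\times K_n$ be given by Lemma \ref{lem:witness}, and write $p_n(\omega)$ for the point of its section at $\omega\in P$.
Let $F_0\subseteq\Omega\times K_0$ be given by the same lemma for $\Omega\setminus P$, and write $q(\omega)$ for the point of its section at $\omega\notin P$.
Define the measurable function
\[
w(\omega,y)=\begin{cases}
3&\text{if }y=a_\infty,\\
1+1/n&\text{if }y=a_n\text{ or }(\omega,y)\in F_n,\quad 1\le n<\infty,\\
1&\text{if }(\omega,y)\in F_0,\\
0&\text{if }y=o,\\
-1&\text{otherwise,}
\end{cases}
\]
and let $x\pge_\omega y$ if $w(\omega,x)\ge w(\omega,y)$.

We check that the upper contour sets are closed.
Those at levels above $1$ are finite, and the one at level $-1$ is $Y$.
Let $A$ be the compact set $\{a_n:1\le n\le\infty\}$.
For $\omega\notin P$, the remaining sets are $A\cup\{q(\omega)\}$ and $A\cup\{q(\omega),o\}$.
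For $\omega\in P$, level $1$ does not occur, and the remaining set is $A\cup\{o\}\cup\{p_n(\omega):n\ge1\}$.
It is closed because $p_n(\omega)\to o$.

Let $u$ be an upper semi-continuous representation, and consider a non-exceptional state.
If $\omega\in P$, then
\[
u(\omega,o)\ge\limsup_nu(\omega,p_n(\omega))=\inf_{n\ge1}u(\omega,a_n).
\]
If $\omega\notin P$, then $u(\omega,o)<u(\omega,q(\omega))\le\inf_{n\ge1}u(\omega,a_n)$.
So $P$ coincides quasi-surely with the event $\{u(\cdot,o)\ge\inf_{n\ge1}u(\cdot,a_n)\}$.
\end{proof}

\begin{proof}[Necessity in Theorem \ref{thm:exact}(ii)]
Let $Y$ be neither connected nor $\sigma$-compact.
Split it into non-empty clopen sets $Y_0$ and $Y_1$, where $Y_0$ is not $\sigma$-compact.
By Hurewicz's theorem \citep[7.10]{Kechris}, $Y_0$ contains a closed copy $Z$ of $\N^\N$.
For $t\in\N^{<\N}$, let $Z_t\subseteq Z$ consist of the sequences extending $t$.

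Let $R(\omega)$ be the tree consisting of the empty sequence, the sequences $(1)^\frown t$ with $t\in T(\omega)$, and the sequences $(2)^\frown t$ with $t\in T'(\omega)$.
Let $R_k(\omega)$ be the union of the $Z_t$ over all $t\in R(\omega)$ of length $k$.
This set is clopen in $Z$, hence closed in $Y$.
For $y\in Y_0$ put
\[
\varphi(\omega,y)=\sum_{k\ge1}2^{-k}\min\{1,d(y,R_k(\omega))\},\qquad d(y,\emptyset)=\infty.
\]
Each distance is a countable infimum of measurable functions.
So $\varphi$ is jointly measurable, and it is continuous in $y$.
The zeros of $\varphi(\omega,\cdot)$ are the infinite branches of $R(\omega)$.
They form a non-empty subset of $Z_{(1)}$ if $\omega\in P$, and a non-empty subset of $Z_{(2)}$ if $\omega\notin P$.

Let $\pge$ be the measurable preference induced by
\[
w(\omega,y)=\begin{cases}
1&\text{if }y\in Y_1,\text{ or if }y\in Z_{(2)}\text{ and }\varphi(\omega,y)=0,\\
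-\varphi(\omega,y)&\text{otherwise.}
\end{cases}
\]
For $\omega\in P$, the function $w(\omega,\cdot)$ equals $-\varphi(\omega,\cdot)$ on $Y_0$ and $1$ on $Y_1$, so it is continuous.
For $\omega\notin P$, it induces the same order as the continuous function equal to $-\varphi(\omega,\cdot)$ on $Y_0$ and to $0$ on $Y_1$.
Hence $\pge$ is continuous.

Fix $y_1\in Y_1$ and a countable dense set $D\subseteq Y_0$.
In every state, the best elements of $Y_0$ are the zeros of $\varphi(\omega,\cdot)$.
They are strictly worse than $y_1$ if $\omega\in P$, and indifferent to $y_1$ if $\omega\notin P$.
For a continuous representation $u$, their utility is quasi-surely $\sup_{y\in D}u(\omega,y)$.
So $P$ coincides quasi-surely with the event $\{\sup_{y\in D}u(\cdot,y)<u(\cdot,y_1)\}$.
\end{proof}

\end{document}
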